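# ROBUST STABILITY IN MULTI-MARKET COURNOT GAMES: UNDECIDABILITY WITH FOUR FIRMS, LINEAR DEMAND AND QUADRATIC COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Small-gain conditions certify that a Cournot equilibrium is stable however the firms lag or average their observations over a bounded past. We show that no terminating test can make such conditions exact. The games have rational data, linear demand, strictly convex quadratic costs and capacity constraints. With at most three firms they are always stable in this sense. With four firms and a fixed, sufficiently large number of markets, no algorithm that always terminates separates the globally exponentially stable games from those in which periodic information lags produce a permanent oscillation. Uniqueness of the rationalizable outcome is undecidable for the same games.

## 1. Introduction

Karafyllis, Jiang and Athanasiou [11] showed that a Nash equilibrium can be certified as stable by an analyst who does not know the players' expectation rules. For the Cournot oligopoly with linear demand and quadratic costs, their certificate is a finite list of inequalities, the cyclic small-gain conditions. These conditions are sufficient, and [11] already weakens them once by introducing free weights. An attempt to weaken them further raises three questions:

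1. Which expectations must a criterion cover?
   It should at least cover a firm that uses an out-of-date observation of a rival. The examples in [11] also allow averages of past observations and of the equilibrium value. Our results hold for both classes and for every class in between.

2. What form may a criterion take?
   One could optimize weights, change coordinates or solve matrix inequalities. We allow any algorithm that always terminates.

3. Which games should it handle?
   The general theory of [11] permits vector actions. We keep the linear demand and quadratic costs of its Cournot model, and let a firm sell in several markets linked through its costs, as in [6].

This leads to the question:

"Can the small-gain conditions for the linear Cournot game be improved until they are necessary as well as sufficient?"

For four firms the answer is negative (Theorem 3.1), and four is the smallest such number. The argument has three parts:

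- When one of the four firms serves a single market, we find the stability threshold. It is a small-gain condition whose gain sums absolute values over all chains of reactions among the other three firms (Theorem 2.3).

- We make this gain count integer zeros of a polynomial. Solutions of one Diophantine equation push the gain below a known rational number, and solutions of a second push it above.

- We carry out the count with matrices that can be slopes of Cournot best replies. They must be symmetric, positive definite and of norm below $1/2$. Most of the work lies here, because such matrices cannot annihilate an unwanted chain or distinguish a chain from its reversal.

For linear iterations with scalar components, convergence under arbitrary delays is settled by the spectral test of Chazan and Miranker [7]. Kozyakin [13] proved that absolute stability of desynchronized linear systems has no semialgebraic criterion, which does not exclude an algorithm. Stability is undecidable for saturated linear systems [3], where the nonlinearity performs the computation. Our games are linear near the equilibrium, and already local stability is undecidable.

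The closest published results for linear systems concern non-strict inequalities. It is undecidable whether a joint spectral radius is at most one [4], and a continuous-time analogue appeared recently in [20], whose construction does not reach asymptotic stability. Protasov [17] related invariant cones to the $L^1$ spectral radius and obtained undecidability for the former. Kiefer [12] showed that one cannot decide whether the $\ell^1$ distance of two hidden Markov models is at most a given number. We borrow from [12] the comparison of a sum of absolute values with a computable signed sum. That comparison detects only an excess of gain, whereas exponential stability requires a deficit. None of these works imposes the Cournot restrictions on the matrices.

Three limits of the result should be stated. The number of markets is large, and we have not estimated it. The threshold can be approximated to any accuracy, so it is the exact comparison that is impossible. Finally, for vector actions [11] also admits forecasts outside the symmetric convex hull of the observed deviations. We do not claim undecidability for that larger class, although Corollary 3.3 applies to every test that is sufficient for it.

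Section 2 describes the model and its threshold. Section 3 states the main theorem and its consequences, Section 4 treats rationalizability, and Section 5 concludes. Theorems 2.3 and 3.1 are proved in the Appendix.

**Notations**

∗ $|x|$ is the Euclidean norm, $|M|$ is the induced matrix norm, and a prime denotes transposition. We write $e=(1,0,\dots,0)'$ and $\mathbb N=\{0,1,2,\dots\}$. Positive definite matrices are always symmetric.

∗ $q_{-i}$ lists the actions of all firms except $i$, and $\operatorname{sat}(s)=\min\{1,\max\{-1,s\}\}$.

∗ A word $u=i_1\cdots i_t$ is a finite string over $\{1,2,3\}$, with length $|u|=t$ and reversal $\bar u$. For matrices $N_1,N_2,N_3$ we put $N_u=N_{i_1}\cdots N_{i_t}$. For the empty word, $N_\emptyset=I$.

∗ $W$ is the set of nonempty words in which adjacent letters differ, and $W_i$ consists of those that begin with $i$. The set $W_i$ has $2^{t-1}$ words of length $t$.

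## 2. Dynamic Cournot Oligopoly with Several Markets

There are $n$ firms and $k$ markets. Firm $i$ chooses $q_i$ in a box $S_i=\prod_{l=1}^k[0,Q_{i,l}]$, where a zero capacity means that it is absent from the market. Put $S=S_1\times\dots\times S_n$. Prices and payoffs are

$$p=a-\sum_{j=1}^n q_j,\qquad \pi_i=p'q_i-c_i'q_i-\tfrac12\,q_i'K_iq_i, \tag{2.1}$$

where $a,c_i\in\mathbb R^k$ and $K_i$ is positive definite. Define

$$R_i=(2I+K_i)^{-1}. \tag{2.2}$$

As $K_i$ varies, $R_i$ ranges over all positive definite matrices with $|R_i|<1/2$.

The best reply $f_i(q_{-i})$ maximizes $(a-c_i-\sum_{j\ne i}q_j)'q_i-\frac12q_i'R_i^{-1}q_i$ over $S_i$. The first-order conditions for a Nash equilibrium coincide with those for maximizing the strictly concave function

$$\sum_i\Big((a-c_i)'q_i-\tfrac12q_i'(I+K_i)q_i\Big)-\tfrac12\Big|\sum_iq_i\Big|^2 \tag{2.3}$$

over $S$. Hence there is exactly one equilibrium $q^*$. We write $x_i=q_i-q_i^*$. Adding the variational inequalities for $f_i(q_{-i})$ and $q_i^*$ gives

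$$|f_i(q_{-i})-q_i^*|\le |R_i|\,\Big|\sum_{j\ne i}x_j\Big|. \tag{2.4}$$

The dynamics are those of [11]. Starting from a history $q:[-T,0]\to S$,

$$q_i(t)=\theta_i(t)\,q_i(t-\tau_i(t))+(1-\theta_i(t))\,f_i\big((q^{\exp}_{i,j}(t))_{j\ne i}\big),\qquad t>0. \tag{2.5}$$

Here $\theta_i(t)\in[0,\Theta]$ and $\tau_i(t)\in[r,T]$, with $0\le\Theta<1$ and $0<r\le T$. The vector $q^{\exp}_{i,j}(t)\in S_j$ is firm $i$'s forecast for firm $j$.

**Definition 2.1:** *An expectation rule is Strongly Consistent if, for all $t>0$ and $y\in\mathbb R^k$,*

$$\big|y'(q^{\exp}_{i,j}(t)-q_j^*)\big|\le\sup_{t-T\le\tau\le t-r}|y'x_j(\tau)|. \tag{2.6}$$

By separation, (2.6) says that the forecast deviation belongs to every compact convex set that is symmetric about $0$ and contains the deviations observed on $[t-T,t-r]$. For $k=1$ this is the Consistent Backward-looking condition of [11]. For general $k$ it is that condition required in every linear coordinate system. There are two main examples.

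1) Any weighted average, discrete or distributed, of $q_j^*$ and the values of $q_j$ on $[t-T,t-r]$ is Strongly Consistent. This covers both families of examples in [11].

2) A *lag model* is a discrete-time system

$$q_i(t)=f_i\big((q_j(t-\tau_{i,j}(t)))_{j\ne i}\big),\qquad \tau_{i,j}(t)\in\{1,\dots,T\},\quad t=1,2,\dots \tag{2.7}$$

Its solutions, extended as step functions, solve (2.5) with $\theta_i=0$ and satisfy (2.6). The model is *periodic* if all the sequences $\tau_{i,j}$ are periodic.

**Definition 2.2:** *The game is Robustly Stable if for all $\Theta,r,T$ there are $M,\sigma>0$ such that every solution of (2.5) with Strongly Consistent expectations satisfies*

$$|x(t)|\le M\exp(-\sigma t)\sup_{-T\le\tau\le0}|x(\tau)|,\qquad t>0.$$

*The game is Lag-Unstable if some periodic lag model has a non-constant periodic solution that is reached in finite time from histories arbitrarily close to $q^*$.*

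The two properties exclude each other. To verify the first we use an elementary form of the small-gain argument of [11], which is also the nested-set argument of Bertsekas [2].

**FACT I:** *Suppose that there are constants $\gamma\in(0,1)$, $C>0$ and even convex functions $V_i:\mathbb R^k\to\mathbb R$ with $C^{-1}|x|\le V_i(x)\le C|x|$, such that*

$$V_i\big(f_i(q_{-i})-q_i^*\big)\le\gamma\max_{j\ne i}V_j(x_j)\qquad\text{for all } q\in S \text{ and all } i. \tag{2.8}$$

*Then the game is Robustly Stable.*

**Proof of Fact I:** Put $v(t)=\max_iV_i(x_i(t))$ and $\bar\gamma=\Theta+(1-\Theta)\gamma<1$. The sublevel sets of $V_j$ are compact, convex and symmetric. Therefore (2.5), (2.6) and (2.8) give $v(t)\le\bar\gamma\sup_{[t-T,t-r]}v$. Choose $\sigma>0$ with $\bar\gamma\exp(\sigma T)\le1$. Induction over intervals of length $r$ yields $v(t)\le\exp(-\sigma t)\sup_{[-T,0]}v$. ◁

If $n\le3$, then (2.4) gives (2.8) with $V_i(x)=|x|$ and $\gamma=2\max_i|R_i|$. So **every game with at most three firms is Robustly Stable**, and the small-gain conditions detect this.

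We turn to four firms, of which the last is small and serves only the first market. Put

$$\beta=\max_{i\le3}|R_i|,\qquad Q_0=\frac{\beta}{1-2\beta}.$$

**(H):** *There are four firms, with $S_1=S_2=S_3=[0,2Q]^k$ for some $Q>Q_0$, with $S_4=[0,2]\times\{0\}^{k-1}$, and with $R_4=\rho I$ for some $\rho\in(0,1/2)$. Moreover $c_i=a-R_i^{-1}q_i^*-\sum_{j\ne i}q_j^*$, where $q_i^*$ is the centre of $S_i$.*

Under (H) the centres form the equilibrium. The matrices $R_i$ can be prescribed freely, and a large $a$ then makes all prices and marginal costs positive on $S$. In deviation variables,

$$f_i(q_{-i})-q_i^*=-R_i\sum_{j\ne i}x_j\quad\text{for } i\le3,\text{ whenever the right side lies in }[-Q,Q]^k, \tag{2.9}$$

$$f_4(q_{-4})-q_4^*=-\operatorname{sat}\big(\rho\,e'(x_1+x_2+x_3)\big)\,e. \tag{2.10}$$

A deviation of firm 4 returns to it along every chain of reactions among the other firms. The total gain of these chains is

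$$\Gamma=\sum_{u\in W}|e'R_ue|, \tag{2.11}$$

which is finite because $2\beta<1$.

**Theorem 2.3:** *Assume (H).*

*(a) If $\rho\Gamma<1$, then the hypothesis of Fact I holds, and the game is Robustly Stable.*

*(b) If $\rho\Gamma>1$, then the game is Lag-Unstable.*

**Remarks about Theorem 2.3:**

**a)** The condition $\rho\Gamma<1$ is analogous to the $\ell^1$ small-gain condition of Dahleh and Ohta [8], with the impulse response indexed by words instead of times.

**b)** Without absolute values the sum is easy to evaluate. The vectors $h_i=\sum_{u\in W_i}R_ue$ form the unique solution of the contractive linear system

$$h_i=R_i\Big(e+\sum_{j\le3,\ j\ne i}h_j\Big),\qquad i=1,2,3.$$

For rational data, therefore, we can compute the rational number

$$\Gamma_0:=\sum_{u\in W}e'R_ue=e'(h_1+h_2+h_3). \tag{2.12}$$

**c)** For $k=1$ we have $\Gamma=\Gamma_0$ and $h_i=(1+\Gamma)R_i/(1+R_i)$. The condition $\rho\Gamma<1$ becomes $\sum_{i=1}^4R_i/(1+R_i)<1$, which is the spectral test of [7] for this game. Thus one inequality locates the threshold when there is one market.

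## 3. Undecidability in the Case of Four Firms

Let $\mathcal G_k$ be the set of games with $k$ markets and rational data that satisfy (H) with $Q=6$ and have positive prices and marginal costs on $S$. All these games have the same action sets. The following is our main result.

**Theorem 3.1:** *There is an integer $k_0$ with the following property. For every $k\ge k_0$, no algorithm terminates on all games in $\mathcal G_k$, accepts all those with $\rho\Gamma<1$, and rejects all those with $\rho\Gamma>1$. In particular, no such terminating algorithm separates the Robustly Stable games from the Lag-Unstable games.*

The algorithm may answer arbitrarily when $\rho\Gamma=1$. For this reason the result is insensitive to the precise notion of stability. In the three corollaries below, $k\ge k_0$ is fixed.

**Corollary 3.2:** *Each of the following properties is undecidable on $\mathcal G_k$:*

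*(i) the game is Robustly Stable;*

*(ii) every solution of every lag model converges to $q^*$;*

*(iii) $q^*$ is Lyapunov stable in every lag model.*

*In (ii) and (iii), the lag models may be replaced by any family of models (2.5) with Strongly Consistent expectations that contains the periodic lag models.*

**Proof of Corollary 3.2:** Each property holds for Robustly Stable games and fails for Lag-Unstable games. ◁

Call a terminating algorithm a *sufficient test* if it accepts no Lag-Unstable game. Lag models are consistent in the sense of [11], so every checkable condition that implies the conclusion of [11, Theorem 3.1] is a sufficient test.

**Corollary 3.3:** *Every sufficient test rejects infinitely many Robustly Stable games in $\mathcal G_k$. Moreover, Robust Stability on $\mathcal G_k$ is not equivalent to any finite system of polynomial inequalities with rational coefficients, even one with quantified auxiliary real variables.*

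**Proof of Corollary 3.3:** If only finitely many Robustly Stable games were rejected, adding them to the accepted set would contradict Theorem 3.1. Systems of the stated kind are decidable by Tarski's theorem [21], so the second claim follows from Corollary 3.2. ◁

In particular, optimizing the free weights of [11], the linear coordinates of each firm, or the unknowns of a fixed system of matrix inequalities cannot close the gap. Nor is it enough to examine delay patterns up to a size computed from the data.

**Corollary 3.4:** *There is no computable function $\chi:\mathcal G_k\to\mathbb N$ such that every Lag-Unstable game has a destabilizing model, in the sense of Definition 2.2, whose lags and period are at most $\chi$.*

**Proof of Corollary 3.4:** Suppose that $\chi$ exists. For a given game, finitely many periodic lag models obey the bound. By (2.9) and (2.10), each is linear near $q^*$ in the variables $x_1,x_2,x_3,e'x_4$, and its transition matrix over one period is rational. Accept the game if all these matrices have spectral radius below one, which is decidable.

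This accepts every Robustly Stable game. It rejects every Lag-Unstable game, because a destabilizing model is not locally asymptotically stable. Theorem 3.1 is contradicted. ◁

**Remarks about Theorem 3.1:**

**a)** The series (2.11) has an explicit geometric tail bound. Summing it settles every game with $\rho\Gamma\ne1$ in finite time. However, no procedure that does this has a running time bounded by a computable function of the game. Otherwise we could stop it at that bound and contradict Theorem 3.1.

**b)** Near $q^*$, system (2.7) is the asynchronous block Jacobi iteration for a linear system whose matrix is minus the Hessian of (2.3) in the variables $x_1,x_2,x_3,e'x_4$. By homogeneity, this linear iteration converges under all bounded delays when $\rho\Gamma<1$. It has an unbounded solution for some bounded delays when $\rho\Gamma>1$, by the proof of Theorem 2.3(b). So convergence under all bounded delays is undecidable for rational positive definite systems with four blocks, and the test of [7] has no exact algorithmic extension to blocks.

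## 4. Remarks on the Rationalizable Expectation Case

Firms may also form expectations by reasoning about their rivals, without looking at the past. This leads to rationalizability [1], whose connection with adaptive behaviour is developed in [15]. For the closely related property of dominance solvability, local conditions were studied in [16] and [9], and large single-market Cournot games in [5].

**Definition 4.1:** *Put $S_i^0=S_i$, and let $S_i^{l+1}$ be the set of best replies of firm $i$ to probability distributions on $\prod_{j\ne i}S_j^l$. An outcome $q$ is Rationalizable if $q_i\in S_i^l$ for all $i$ and $l$.*

The payoff (2.1) is affine in $q_{-i}$, so only the mean of a distribution matters. Thus $S_i^{l+1}=f_i(\prod_{j\ne i}\operatorname{conv}S_j^l)$, whether or not correlated beliefs are allowed.

**Theorem 4.2:** *In every game (2.1) with at most three firms, $q^*$ is the only Rationalizable outcome. For $k\ge k_0$, it is undecidable whether this holds for a game in $\mathcal G_k$.*

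**Proof of Theorem 4.2:** Under the hypothesis of Fact I, convexity and induction give

$$V_i(q_i-q_i^*)\le\gamma^l\max_j\max_{z\in S_j}V_j(z-q_j^*)\qquad\text{for } q_i\in S_i^l.$$

Then only $q^*$ is Rationalizable. This covers $n\le3$ and, by Theorem 2.3(a), the case $\rho\Gamma<1$.

If $\rho\Gamma>1$, take the non-constant periodic solution given by Theorem 2.3(b). Each action on it is a best reply to other actions on it. By induction all these actions survive every round, so $q^*$ is not the only Rationalizable outcome. Now apply Theorem 3.1. ◁

## 5. Conclusions

For multi-market Cournot games with linear demand and strictly convex quadratic costs, the small-gain conditions leave nothing to improve when there are at most three firms. With four firms under hypothesis (H), a small-gain inequality still locates the threshold. For a fixed large number of markets, however, that inequality cannot be decided, and every terminating sufficient test misses infinitely many stable games.

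We do not know the smallest number of markets for which this happens. We also do not know whether local stability under all lags remains undecidable when all four firms are active in every market.

# Appendix

**Proof of Theorem 2.3:** Throughout this proof $\{i,j,l\}=\{1,2,3\}$. We use the disjoint decomposition

$$W_i=\{i\}\cup iW_j\cup iW_l. \tag{A.1}$$

(a) By dominated convergence there are $\gamma\in(2\beta,1)$ and $\varepsilon>0$ such that

$$\rho\Big(\sum_{u\in W}\gamma^{-|u|}|e'R_ue|+3\varepsilon\Big)\le\gamma. \tag{A.2}$$

Define

$$B_i=\Big\{\sum_{u\in W_i}s_u\gamma^{-|u|}R_ue+z\ :\ |s_u|\le1,\ |z|\le\varepsilon\Big\}.$$

The series converges absolutely because $\gamma>2\beta$. So $B_i$ is a compact, convex, symmetric neighbourhood of $0$, and is the unit ball of a norm $\|\cdot\|_i$. From (A.1), the inequality $2\beta\varepsilon\le\gamma\varepsilon$ and (A.2), we get

$$R_i\big([-1,1]e+B_j+B_l\big)\subseteq\gamma B_i,\qquad \rho\,e'(B_1+B_2+B_3)\subseteq[-\gamma,\gamma]. \tag{A.3}$$

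Choose $\Lambda>0$ so that $\|x\|_i\le\gamma\Lambda(Q-Q_0)$ for all $x\in[-Q,Q]^k$ and $i\le3$. Put

$$V_i(x)=\max\{\|x\|_i,\ \Lambda(|x|-Q_0)\}\quad(i\le3),\qquad V_4(x)=|x|.$$

These functions are even, convex and comparable with $|x|$. For firm 4, inequality (2.8) follows from (2.10) and (A.3).

For $i\le3$, write $x_i^+=f_i(q_{-i})-q_i^*$, $v=\max\{V_j(x_j),V_l(x_l),V_4(x_4)\}$ and $s=\max\{|x_j|,|x_l|\}$. Since $|x_4|\le1$, inequality (2.4) gives $|x_i^+|\le\beta(2s+1)$. As $\beta(2Q_0+1)=Q_0$, it follows that

$$\Lambda(|x_i^+|-Q_0)\le2\beta\Lambda(s-Q_0)\le\gamma v.$$

It remains to show that $\|x_i^+\|_i\le\gamma v$. If $s\le Q$, the right side of (2.9) has norm at most $\beta(2Q+1)\le Q$. Then (2.9) applies, and (A.3) gives the bound. If $s>Q$, then $v\ge\Lambda(Q-Q_0)$, and the choice of $\Lambda$ gives the bound. This proves (2.8).

(b) Choose $L\ge1$ such that

$$\lambda:=\rho\sum_{u\in W,\ |u|\le L}|e'R_ue|>1.$$

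Put $E_4=\{-e,0,e\}$ and, for $0\le m\le L$,

$$E_i^m=\Big\{\sum_{u\in W_i,\ |u|\le m}s_uR_ue\ :\ s_u\in\{-1,0,1\}\Big\}.$$

These finite sets are symmetric and contain $0$. The elements of $E_i^m$ have norm at most $\sum_{t\ge1}2^{t-1}\beta^t=Q_0$, and $E_i^0=\{0\}$. By (A.1),

$$E_i^m=-R_i\big(E_4+E_j^{m-1}+E_l^{m-1}\big)\quad(m\ge1),\qquad \pm\lambda\in\rho\,e'(E_1^L+E_2^L+E_3^L). \tag{A.4}$$

Enumerate each of these sets in a list of one common length $D$, with repetitions if necessary. For $\eta\in(0,1]$, a *cycle of amplitude $\eta$* consists of rounds $m=0,\dots,L$, each lasting $D$ time steps:

- In round $m$, the deviation of firm $i\le3$ runs through the list for $E_i^m$, multiplied by $\eta$.
- The deviation of firm 4 runs through the list for $E_4$, multiplied by $\eta$, in round $0$. It is zero in the other rounds.

By (2.9) and (A.4), each action of a firm $i\le3$ in a round $m\ge1$ is a best reply to actions of firms $j,l$ in round $m-1$ and an action of firm 4 in round $0$. The zero deviations of firm 4 in these rounds are best replies to zero deviations in round $0$.

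By (2.10) and (A.4), each action in round $0$ of a cycle of amplitude $\min\{1,\lambda\eta\}$ is a best reply to actions in round $L$ of a cycle of amplitude $\eta$.

In all cases the positions of the actions replied to can be chosen independently of $\eta$. They define a lag model of period $(L+1)D$, with lags at most $(L+1)D$. In it, a cycle of amplitude $\eta$ is followed by a cycle of amplitude $\min\{1,\lambda\eta\}$. Take one cycle of arbitrarily small amplitude as the initial history. After finitely many cycles the solution is the periodic solution of amplitude $1$, on which firm 4 keeps visiting both zero output and full capacity. ◁

**Proof of Theorem 3.1:** We use two classical results.

- There are disjoint recursively enumerable sets $U_0,U_1\subseteq\mathbb N$ such that no decidable set contains $U_0$ and is disjoint from $U_1$ (see [18]).
- For every recursively enumerable $U\subseteq\mathbb N$ there is an integer polynomial $P$ such that $\nu\in U$ if and only if $P(\nu,\xi)=0$ for some tuple $\xi$ of natural numbers (the Davis–Putnam–Robinson–Matiyasevich theorem [14]).

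Fix such sets $U_0,U_1$, with polynomials $P_0,P_1$ in a common tuple $\xi\in\mathbb N^d$. From each $\nu\in\mathbb N$ we shall compute a game with $\rho\Gamma<1$ if $\nu\in U_0$, and with $\rho\Gamma>1$ if $\nu\in U_1$.

*Step 1: Two classes of functions on words.*

Let $\mathcal A$ be the class of functions $F(u)=y'N_uv$, where $y,v$ are rational vectors and $N_1,N_2,N_3$ are rational positive definite matrices. Let $\mathcal P$ be the subclass with $y=v$. Functions are always given together with a representation. We need the following properties; the first is the usual construction for rational series [19].

(P1) Both classes are closed under sums and products, by direct sums and Kronecker products.

(P2) Both contain $u\mapsto\kappa^{|u|}$ for every rational $\kappa>0$. The class $\mathcal A$ contains all rational constants. The class $\mathcal P$ contains the positive ones, with $N_i=I_4$, because a positive rational is a sum of four rational squares.

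(P3) We have $N_{\bar u}=N_u'$. So $\mathcal A$ is closed under reversal of the argument, and functions in $\mathcal P$ are reversal invariant. A reversal invariant $F\in\mathcal A$ equals $F_+-F_-$, where $F_\pm(u)=\frac14(y\pm v)'N_u(y\pm v)$ belong to $\mathcal P$.

(P4) For $F\in\mathcal A$, clearing denominators gives an integer $\kappa\ge1$ such that $\kappa^{|u|+1}F(u)$ is an integer for every $u$.

All these operations are effective. The dimension of the output depends only on the dimensions of the inputs.

*Step 2: Simulating invertible matrices.*

For an integer $A\ge1$, define the code words

$$w_\alpha=(12)^{A+1-\alpha}\,3\,(12)^\alpha,\qquad\alpha=1,\dots,A.$$

They are distinct and have length $2A+3$. Let $\mathcal C$ be the set of their concatenations, including the empty word.

Let $M_1,\dots,M_A$ be invertible rational matrices of a common size. We claim that there are rational positive definite $N_1,N_2,N_3$ and an invertible rational block matrix $[J_{-A}\ \cdots\ J_A]$ such that

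$$N_1N_2J_s=J_{s+1}\quad(-A\le s<A),\qquad N_3J_\alpha=J_{\alpha-A-1}M_\alpha\quad(1\le\alpha\le A). \tag{A.5}$$

These identities imply

$$N_{w_\alpha}J_0=J_0M_\alpha. \tag{A.6}$$

To prove the claim, put

$$\Delta=\operatorname{diag}(1,\dots,2A+1)\otimes I,\qquad J_s=(1^s,\dots,(2A+1)^s)'\otimes I.$$

Then $\Delta J_s=J_{s+1}$, and the block matrix is invertible by Vandermonde's formula. With $\tilde J_\alpha=J_{\alpha-A-1}M_\alpha$, the columns of $J_0$, the $J_\alpha$ and the $\tilde J_\alpha$ also form a basis. Define a matrix $Z$ by

$$ZJ_0=J_0,\qquad ZJ_\alpha=\tilde J_\alpha,\qquad Z\tilde J_\alpha=3\tilde J_\alpha-2J_\alpha.$$

Then $(Z-I)(Z-2I)=0$. After a rational change of basis, applied also to the $J_s$, the matrix $Z$ is diagonal with entries $1$ and $2$. Call it $N_3$. In the new basis $\Delta$ becomes $X\Delta X^{-1}$ for some rational $X$. The standard factorization (see [10])

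$$N_1=X\Delta X',\qquad N_2=(XX')^{-1}$$

gives positive definite matrices with $N_1N_2=X\Delta X^{-1}$. This proves (A.5).

*Step 3: A function in $\mathcal P$ that is negative on prefixed code words.*

Put $\delta=1/200$ and

$$Y_1=\begin{pmatrix}1&\delta\\ \delta&1-\delta\end{pmatrix}^{-1},\qquad Y_2=\begin{pmatrix}1&\delta\\ \delta&1\end{pmatrix},\qquad Y_3=I.$$

These matrices are positive definite, and $|Y_i-I|\le1/99$. For $z_0=(1,0)'$ and $z_1=(-\delta,1)'$, direct calculation gives

$$Y_1Y_2z_0=z_0,\qquad Y_1Y_2z_1=\mu z_1,\qquad Y_2z_0=(1+\delta^2)z_0+\delta z_1,$$

where $\mu=(1-\delta^2)/(1-\delta-\delta^2)>1$. Fix $m\ge1$ with $\delta^2\mu^m>1+\delta^2$, and define the prefix

$$w_0=(12)^m\,3\,2.$$

For $u\in\mathcal C$ we have $Y_uz_0=z_0$. Hence

$$z_0'Y_{w_0u}z_0=1+\delta^2-\delta^2\mu^m<0.$$

Multiplying $u\mapsto z_0'Y_uz_0$ by a positive rational constant, we obtain $g\in\mathcal P$ with matrices $Y_i\otimes I_4$ such that

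$$g(u)=g(\bar u)=-1\qquad\text{for all } u\in w_0\mathcal C. \tag{A.7}$$

Every word in $w_0\mathcal C$ belongs to $W$, begins with 1 and ends with 2. In particular, $w_0\mathcal C$ is disjoint from its reversal.

*Step 4: Recognizing $w_0\mathcal C$.*

We construct $H_0\in\mathcal A$ with

$$H_0\ge0,\qquad H_0(u)=0\iff u\in w_0\mathcal C. \tag{A.8}$$

The method is a ping-pong argument of the kind used in [22].

Consider the directed graph with vertices $s$, for $-A\le s\le A$, and $s^+$, for $-A\le s<A$. Its labelled edges are

$$s\xrightarrow{\,2\,}s^+\xrightarrow{\,1\,}s+1\quad(-A\le s<A),\qquad \alpha\xrightarrow{\,3\,}\alpha-A-1\quad(1\le\alpha\le A).$$

Read words from right to left. The paths from $0$ to $0$ are then labelled exactly by $\mathcal C$. The paths from $0$ to $0^+$ are labelled exactly by the words $2u$ with $u\in\mathcal C$.

Apply Step 2 with the $1\times1$ matrices $M_\alpha=1$, and put

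$$X_1=\operatorname{diag}(N_1,\tfrac12N_1,I_2),\quad X_2=\operatorname{diag}(N_2,2N_2,I_2),\quad X_3=\operatorname{diag}(N_3,N_3,I_2),$$

$$v_s=(J_s,J_s,0),\qquad v_{s^+}=(N_2J_s,2N_2J_s,0).$$

The vectors $v_\sigma$, indexed by all vertices $\sigma$, are linearly independent. By (A.5), $X_iv_\sigma=v_{\tilde\sigma}$ for every edge $\sigma\to\tilde\sigma$ labelled $i$.

Choose rational vectors $y_i$ such that $y_i'v_\sigma=0$ if an edge labelled $i$ leaves $\sigma$, and $y_i'v_\sigma=1$ otherwise. The last two coordinates of $y_i$ are unconstrained. Take them to be a large multiple of $(1,i)$, so that $y_i'y_j>0$ for all $i,j$. The directions of $y_1,y_2,y_3$ are distinct, and differ from the direction of every $v_\sigma$.

For small $\varepsilon>0$, therefore, the cones

$$C_i=\Big\{x\ne0:\ \Big|\frac{x}{|x|}-\frac{y_i}{|y_i|}\Big|\le\varepsilon\Big\}$$

are disjoint and contain no $v_\sigma$, and every $y_j'x$ is positive on all three of them.

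Put $\hat N_i=X_i+\lambda y_iy_i'$, which is positive definite for $\lambda>0$. It agrees with $X_i$ on $v_\sigma$ whenever an edge labelled $i$ leaves $\sigma$. By compactness of the sets of directions, for a large integer $\lambda$ it maps all other $v_\sigma$, and all of $C_1\cup C_2\cup C_3$, into $C_i$. Consequently:

- if $u$ labels a path from $0$ to $\sigma$, then $\hat N_uv_0=v_\sigma$;
- if $u$ labels no path from $0$, then $\hat N_uv_0\in C_i$, where $i$ is the leftmost letter of $u$.

Define $H_0(u)=|\hat N_uv_0-\hat N_{w_0}v_0|^2$. It belongs to $\mathcal A$ by (P1) and (P2), and it vanishes on $w_0\mathcal C$.

Conversely, suppose that $H_0(u)=0$. No edge labelled 3 leaves $0^+$, so no suffix of $w_0$ of length at least two labels a path from $0$. The alternatives above show that $u$ is nonempty and has the same leftmost letter as $w_0$. Cancel the corresponding invertible matrix and repeat. We arrive at $u=(12)^m3\,\tilde u$ with $\hat N_{\tilde u}v_0=\hat N_2v_0=v_{0^+}$. Then $\tilde u$ labels a path from $0$ to $0^+$, and so $u\in w_0\mathcal C$. This proves (A.8).

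*Step 5: A count that can move in either direction.*

Put $B=2^{2\deg P_0+1}$. For $\nu\in\mathbb N$, define

$$h_\nu(\xi,\zeta)=\big(\zeta+1-P_0(\nu,\xi)^2\big)\Big(\big(\zeta-P_0(\nu,\xi)^2\big)^2+P_1(\nu,\xi)^2\Big).$$

Let $n_\nu(t)$ be the number of zeros of $h_\nu$ in

$$\Omega_t=\{0,\dots,2^t-1\}^d\times\{0,\dots,B^t-1\}.$$

Compute $t_0$ such that $2^{t_0}$ exceeds the square of the sum of the absolute values of the coefficients of $P_0(\nu,\cdot)$. For $t\ge t_0$ we have $P_0(\nu,\xi)^2<B^t$ throughout $\Omega_t$.

Fix such a $t$ and a point $\xi\in\{0,\dots,2^t-1\}^d$. The first factor of $h_\nu$ has one admissible root $\zeta$ if $P_0(\nu,\xi)\ne0$, and none otherwise. The second factor has one admissible root if $P_1(\nu,\xi)=0$, and none otherwise. The two roots are different. Hence, counting over these $\xi$,

$$n_\nu(t)=2^{dt}-\#\{\xi:P_0(\nu,\xi)=0\}+\#\{\xi:P_1(\nu,\xi)=0\},\qquad t\ge t_0. \tag{A.9}$$

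Now fix $A=2^dB$, and identify $\alpha\in\{1,\dots,A\}$ with a pair of digits $(b,b_0)\in\{0,1\}^d\times\{0,\dots,B-1\}$. Let $M_\alpha$ be the invertible linear map

$$(s,\xi,\zeta)\mapsto(s,\ 2\xi+sb,\ B\zeta+sb_0).$$

The equation $M_{\alpha_1}\cdots M_{\alpha_t}(1,0,0)=(1,\xi,\zeta)$ defines a bijection between sequences $(\alpha_1,\dots,\alpha_t)$ and points of $\Omega_t$. Apply Step 2 to these matrices. For $u=w_0w_{\alpha_1}\cdots w_{\alpha_t}$, identity (A.6) gives

$$N_uJ_0(1,0,0)=N_{w_0}J_0(1,\xi,\zeta).$$

The matrix $N_{w_0}J_0$ has a rational left inverse. So there are functions $\xi_1(u),\dots,\xi_d(u),\zeta(u)$ in $\mathcal A$ that return the encoded point whenever $u\in w_0\mathcal C$. Define

$$H(u)=H_0(u)+h_\nu(\xi(u),\zeta(u))^2.$$

This function belongs to $\mathcal A$ and is nonnegative. Its zero set lies in $w_0\mathcal C$ and has exactly $n_\nu(t)$ words of length $|w_0|+(2A+3)t$, for each $t\ge0$.

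Let $\mathcal Z\subseteq W$ be the union of this zero set and its reversal. The union is disjoint by Step 3. Apply (P4) to $H(u)H(\bar u)$, and put

$$F(u)=\kappa^{|u|+1}H(u)H(\bar u)-1.$$

Then $F\in\mathcal A$ is reversal invariant, and

$$F=-1\ \text{ on }\mathcal Z,\qquad F\ge0\ \text{ elsewhere}. \tag{A.10}$$

*Step 6: Passing to best-reply matrices.*

Write $F=F_+-F_-$ as in (P3), and put $\Phi=F_++gF_-\in\mathcal P$. Then $\Phi=F$ wherever $g=-1$. Compute an integer $\kappa_1\ge1$ that bounds the norms of the matrices of $\Phi$ and the squared norm of its vector, so that $|\Phi(u)|\le\kappa_1^{|u|+1}$. By (P4), compute $\kappa_2\ge1$ such that $|1+g(u)|\ge\kappa_2^{-|u|-1}$ whenever $g(u)\ne-1$.

For an integer $C\ge\kappa_1\kappa_2^2$, define

$$G(u)=C^{-|u|-1}\Phi(u)+(1+g(u))^2.$$

Then $G\in\mathcal P$ and $G(\emptyset)\ge1$. Where $g\ne-1$, the second term dominates the first, and $G\ge0$. Where $g=-1$, we have $G(u)=C^{-|u|-1}F(u)$. By (A.7) and (A.10),

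$$G(u)=-C^{-|u|-1}\ \text{ on }\mathcal Z,\qquad G\ge0\ \text{ elsewhere}. \tag{A.11}$$

The matrices representing the first term of $G$ have norm at most $1$. Those representing the second have norm at most $(100/99)^2$. Therefore the function

$$u\mapsto(9/20)^{|u|}\,G(u)/G(\emptyset)$$

has a representation in $\mathcal P$ whose matrices have norm at most $0.46$. Its value at the empty word is $1$, so its vector is a rational unit vector. If that vector is not $e$, a rational Householder reflection sends it to $e$. After conjugation we have rational positive definite matrices $R_1,R_2,R_3$ with

$$|R_i|\le0.46,\qquad e'R_ue=(9/20)^{|u|}\,G(u)/G(\emptyset). \tag{A.12}$$

We now choose $C$ so that $\Gamma_0>2$. This will make the cost of firm 4 strictly convex. The first term of $G$ is bounded by $\kappa_1/C$ uniformly in $u$, so

$$\lim_{C\to\infty}\Gamma_0=\sum_{u\in W}(9/20)^{|u|}\Big(\frac{1+g(u)}{1+g(\emptyset)}\Big)^2.$$

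For $|u|\le2$, the bound $|Y_i-I|\le1/99$ gives $|g(u)-g(\emptyset)|\le0.03\,g(\emptyset)$. The nine words of $W$ of length at most two therefore contribute at least

$$0.97^2\,(3\cdot0.45+6\cdot0.45^2)>2.4.$$

The other terms are nonnegative. Since $\Gamma_0$ is computable by (2.12), a search finds $C\ge\kappa_1\kappa_2^2$ with $\Gamma_0>2$. Fix this $C$.

*Step 7: Choosing the fourth firm.*

By (A.11) and (A.12), the negative terms of (2.12) are exactly those indexed by $\mathcal Z$. Each contributes twice its absolute value to $\Gamma-\Gamma_0$. The set $\mathcal Z$ has $2n_\nu(t)$ words of length $|w_0|+(2A+3)t$, and no others. Thus

$$\Gamma=\Gamma_0+\omega\sum_{t\ge0}n_\nu(t)z^t,\qquad \omega=\frac{4}{C\,G(\emptyset)}\Big(\frac{9}{20C}\Big)^{|w_0|},\qquad z=\Big(\frac{9}{20C}\Big)^{2A+3}.$$

Since $2^d\le A$, we have $2^dz<1$. Define

$$\Gamma^*=\Gamma_0+\omega\Big(\sum_{t<t_0}n_\nu(t)z^t+\frac{(2^dz)^{t_0}}{1-2^dz}\Big),\qquad \rho=\frac1{\Gamma^*}.$$

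The finitely many counts in this formula can be found by enumeration. So $\rho$ is a rational number computable from $\nu$, and $0<\rho<1/2$ because $\Gamma^*>\Gamma_0>2$. Moreover,

$$\Gamma-\Gamma^*=\omega\sum_{t\ge t_0}\big(n_\nu(t)-2^{dt}\big)z^t. \tag{A.13}$$

If $\nu\in U_0$, then $P_0(\nu,\cdot)$ has a zero in $\mathbb N^d$ and $P_1(\nu,\cdot)$ has none. By (A.9), all terms of (A.13) are nonpositive and some are negative. Hence $\rho\Gamma<1$. If $\nu\in U_1$, the signs are reversed and $\rho\Gamma>1$.

The number $A$, the word $w_0$ and the functions $g,H_0,\xi,\zeta$ do not depend on $\nu$. The input enters only through the coefficients of $h_\nu$, which we expand over a fixed list of monomials, and through scalar constants. By Step 1, the matrices $R_i$ therefore have a size $k_0$ independent of $\nu$. For $k>k_0$, replace $R_i$ by $\operatorname{diag}(R_i,\frac14I)$, which leaves $\Gamma$ unchanged.

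Finally, $\beta\le0.46$ gives $Q_0\le5.75<6$. Put $R_4=\rho I$ and $K_i=R_i^{-1}-2I$. Define the $c_i$ by (H) with $Q=6$, taking $a$ rational and large enough to make prices and marginal costs positive. This is a game in $\mathcal G_k$, computed from $\nu$.

An algorithm as in the theorem would now give a decidable set of integers that contains $U_0$ and is disjoint from $U_1$. No such set exists. ◁
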